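# Cross-Examination: Near-Tight Regret for Black-Box Gradient Prediction on $\ell_p$ Balls, $p\ge2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bandit game behind the black-box attacks of Ilyas, Engstrom and Mądry. In each of $T$ rounds, a player predicts a direction in the unit $\ell_p$ ball of $\mathbb R^d$, where $p\ge2$. It then measures $k$ exact inner products with a gradient that was fixed in advance and has dual norm at most one. For all $k\le d$ and $T\ge d^2$, we determine the minimax regret up to factors polylogarithmic in $dT$.

For $p=\infty$, the regret is $d^{1/2+1/(2k)}\sqrt T$ if the queries of a round are made in parallel. It is $d^{1/2+1/(2F_{k+1})}\sqrt T$ if they are made sequentially, where $F_k$ is the $k$th Fibonacci number. Independent Gaussian directions force regret $\tilde\Omega(d\sqrt T)$ for constant $k$, whatever the decoder. So one more well-chosen query per round saves a polynomial factor, without any sparsity assumption. The same rates hold for $\ell_p$-Lipschitz convex losses with $k+1$ exact function values per round, when the loss is charged at the first point.

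## 1 Introduction

A black-box attacker sees loss values but needs gradients. Finite differences convert values into inner products with the gradient, and only a few of these are affordable at each step. Ilyas, Engstrom and Mądry [IEM18] proposed to accumulate this information across steps by playing a bandit game. The action is a predicted gradient direction, and the reward is its inner product with the true gradient. If successive gradients share a good direction, a player with small regret predicts almost as well as that direction does.

Their algorithm measures along Gaussian directions and is linear in the answers, as are least squares and natural evolution strategies (NES) [IEAL18]. They argue that least squares is optimal without a prior, and they set compressive sensing aside because gradients do not appear to be sparse. The theory of multi-point feedback suggests a similar picture: two function values give a good linear estimator, and $k$ such measurements reduce its regret by a factor $\sqrt k$ [DJWW15].

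We ask how far this method can be improved by choosing other queries and other decoders.

### 1.1 Our contributions

We answer the question up to polylogarithmic factors for every $p\ge2$. The setting has exact answers, gradients bounded in the dual norm, and $T\ge d^2$ rounds.

1. We show that, for $p=\infty$ and constant $k$, no decoder of independent Gaussian queries improves on regret $d\sqrt T$ by more than polylogarithmic factors.
2. We construct a nonlinear, nearly unbiased gradient estimator. For every $p>2$ and every constant $k\ge2$, it gives polynomially smaller regret than Gaussian queries allow.
3. We prove matching lower bounds for parallel and for sequential queries. The new ingredient is a bound on how quickly exact adaptive measurements can isolate a large coordinate of a heavy-tailed vector.

**Table 1.** The exponent $c$ in the optimal regret $\tilde\Theta(d^c\sqrt T)$, for $p=\infty$ and $T\ge d^2$.

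| Inner products per round | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Gaussian directions | 1 | 1 | 1 | 1 | 1 | 1 |
| Parallel queries | 1 | 3/4 | 2/3 | 5/8 | 3/5 | 7/12 |
| Sequential queries | 1 | 3/4 | 2/3 | 3/5 | 9/16 | 7/13 |

## 2 Black-box feedback and the gradient prediction problem

Fix $p\in[2,\infty]$ and let $1/p+1/q=1$. Write $B_p$ for the unit $\ell_p$ ball in $\mathbb R^d$, with $d\ge2$. Constants $c,C>0$ depend only on $p$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides such constants and a fixed power of $\log(dT)$, uniformly in $k$. All proofs are in Appendix A.

### 2.1 The gradient prediction problem

**Definition 1 (Gradient prediction).** Vectors $g_1,\dots,g_T\in B_q$ are fixed in advance. In round $t$, a randomized player chooses $x_t\in B_p$ and then observes $\langle u_1,g_t\rangle,\dots,\langle u_k,g_t\rangle$ for vectors $u_s\in\mathbb R^d$ of its choice. Its regret is
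$$\max_{x\in B_p}\ \mathbb E\sum_{t=1}^T\langle g_t,x-x_t\rangle .$$
The queries are *parallel* if all $k$ are chosen before any is answered. They are *sequential* if each may depend on the preceding answers. In both cases they may depend on earlier rounds.

For $p=\infty$, these are the action set and the linear reward of Algorithm 1 in [IEM18]. To first order, the two loss evaluations in each of its rounds yield one inner product with a Gaussian vector. The condition $g_t\in B_q$ says that no action earns more than one per round.

### 2.2 The limit of Gaussian queries

Averaging $k$ linear Gaussian estimates gives regret $O(d^{1-1/p}\sqrt{T/k})$ [DJWW15]. For constant $k$, a better decoder cannot lower the exponent.

**Theorem 1 (Gaussian queries).** *Let $2k+1\le d$ and $T\ge d^2$. Suppose that each query is a fresh standard Gaussian vector, independent of the past. Then every player has worst-case regret $\tilde\Omega\big((d/k)^{1-1/p}\sqrt T\big)$.*

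### 2.3 The minimax regret

Define
$$
\begin{aligned}
&\text{parallel queries:}&&N_k=1+(k-1)/q;\\
&\text{sequential queries:}&&N_0=N_1=1,\qquad N_k=N_{k-1}+N_{k-2}/q .
\end{aligned}
$$
For $p=\infty$, these equal $k$ and $F_{k+1}$ respectively, where $F_1=F_2=1$.

**Theorem 2 (Minimax regret).** *Let $p\in[2,\infty]$, $1\le k\le d$ and $T\ge d^2$. In either query model, the minimax regret in Definition 1 is*
$$\tilde\Theta\Big(\sqrt T\,\max\Big\{\sqrt{d/k},\ d^{\frac12-\frac1p+\frac1{2N_k}}\Big\}\Big).\tag{1}$$

For $p=2$, this is the familiar rate $\sqrt{dT/k}$. For $p=\infty$, it exceeds the full-gradient rate $\sqrt{dT}$ by the factor $d^{1/(2N_k)}$.

Suppose that $p=\infty$ and $d^2\le T\le d^{O(1)}$. Coming within polylogarithmic factors of the full-gradient rate then takes on the order of $\log d/\log\log d$ parallel queries. With sequential queries it takes $(1+o(1))\log_\varphi\log d$, where $\varphi$ is the golden ratio.

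**Function values.** The result extends to nonlinear losses, accessed only through their values.

**Theorem 3 (Convex losses).** *Let $f_1,\dots,f_T:B_p\to\mathbb R$ be fixed in advance, convex, and $1$-Lipschitz for $\|\cdot\|_p$. In round $t$, the player observes the exact values of $f_t$ at $k+1$ points of $B_p$ and pays the value at the first point. The points are chosen in parallel or sequentially. For $p,k,T$ as in Theorem 2, the minimax expected regret against the best fixed point is (1).*

On the cube, therefore, three values per round give regret $\tilde\Theta(d^{3/4}\sqrt T)$.

## 3 Gradient estimation with nonlinear decoding

The upper bounds come from running online gradient ascent with the following estimator.

**Theorem 4 (Nearly unbiased estimation).** *Let $1\le k\le d$ and $0<\eta\le1/2$. In either query model, there is a $k$-query estimator $\hat g$ such that, for every $g\in B_q$,*
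$$\|\mathbb E\hat g-g\|_1\le\eta,\qquad \mathbb E\|\hat g\|_2^2\le C\log^{10}(d/\eta)\,\big(d^{1/N_k}+d^{2/p}/k\big).$$

### 3.1 An overview of the estimator

**Reading a coordinate from ratios.** We sample a random set of coordinates and give them random labels. If one sampled coordinate dominates the others, the ratio of a labeled sum to an unlabeled sum reveals its label. A sequential player can then discard the coordinates with other labels, which reduces the interference in its next query. This device is due to Indyk, Price and Woodruff [IPW11].

The precision of a ratio is limited by the less accurate of its two measurements. A reduction in interference therefore pays off one query late, which explains the two-term recurrence for $N_k$.

**Removing the bias.** A general gradient need not have a dominant coordinate, and any bias accumulates linearly in $T$. We deal with this by adding Gaussian noise to the answers. The expected decoded value of a sampled coordinate then becomes a polynomial in the sampling rate with geometrically decaying coefficients. Richardson extrapolation evaluates this polynomial at rate zero, where there is no interference. The error is exponentially small in the number of extrapolation nodes, while the cost in variance is only polynomial in that number.

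### 3.2 Implementing the estimator

Set $\alpha_s=1$ for parallel queries and $\alpha_s=N_{s-1}$ for sequential queries. In both models, $(\alpha_s)_{s\ge1}$ is nondecreasing and
$$N_s=1+(\alpha_1+\dots+\alpha_{s-1})/q\ \ge\ s/2.\tag{2}$$

Let $n=\lceil C\log(d/\eta)\rceil$ with $C$ large, and assume for now that $k\le n$. Put $\gamma=1/(200\sqrt n)$ and $\kappa=\gamma^2/(16n)$. The extrapolation nodes and weights are
$$\lambda_m=(m/n)^2,\qquad w_m=2(-1)^{m+1}\binom{2n}{n+m}\Big/\binom{2n}{n}\qquad(1\le m\le n).$$
For each scale $b\in\mathcal B=\{1,\frac12,\dots,2^{1-n}\}$, define
$$D=\max\{1,db^q\}^{1/N_k},\qquad \rho=\frac{\kappa b^q}{D},\qquad \sigma_s=\gamma bD^{-\alpha_s/q},\qquad M_s=\lceil D^{\alpha_{s-1}/q}\rceil\quad(s\ge2).$$
The label sets are $\Gamma_1=\{1\}$ and $\Gamma_s=\{1+h/M_s:h=0,\dots,M_s-1\}$.

Write $[x]_b$ for $x$ clipped to $[-b,b]$. With $\xi$ standard normal, let
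$$\psi_b(z)=\mathbb E\Big[z+\xi\sqrt{4\gamma^2b^2-\sigma_1^2}\Big]_{2b}-\mathbb E\Big[z+\xi\sqrt{\gamma^2b^2-\sigma_1^2}\Big]_b .$$
This function extracts the part of a coordinate that lies at scale $b$.

> **Algorithm 1: Gradient estimation with $k$ queries.** Fresh randomness is used for every draw.
>
> 1. Draw $b\in\mathcal B$ and $m\in\{1,\dots,n\}$ uniformly. Put each coordinate in $S_1$ with probability $\lambda_m\rho$.
> 2. For each coordinate $j$, draw a uniform sign $\chi_j$ and uniform labels $c_s(j)\in\Gamma_s$ for $s\le k$.
> 3. For $s=1,\dots,k$:
>    - Let $A_s=S_1$ if $s=1$ or the queries are parallel. Otherwise let $A_s=S_{s-1}$.
>    - Query $u_s=\sum_{j\in A_s}\chi_jc_s(j)e_j$. Set $z_s=\langle u_s,g\rangle+\sigma_s\xi_s$, with $\xi_s$ standard normal.
>    - If $s=1$, set $a_1=z_1$.
>    - If $s\ge2$, let $\hat c_s$ be the point of $\Gamma_s$ nearest to $z_s/a_{s-1}$. Set $a_s=z_s/\hat c_s$ and $S_s=\{j\in S_{s-1}:c_s(j)=\hat c_s\}$.
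> 4. Return $\displaystyle\hat g=\frac{n^2w_m}{\lambda_m\rho}\,\psi_b(z_1)\sum_{j\in S_k}\chi_je_j$.

Ties and divisions by zero have probability zero.

## 4 Limits on further improvement

The lower bound uses a heavy-tailed gradient whose mean comes entirely from a slight bias in the sign of its largest coordinate. The information that a round gives about the mean is at most proportional to the probability of locating that coordinate. The next theorem bounds this probability.

**Theorem 5 (Locating a large coordinate).** *Let $1\le q<2$ and $1\le k\le d$. Let $Z\in\mathbb R^d$ have independent coordinates with characteristic function $e^{-|\tau|^q}$. In either query model, any algorithm that makes $k$ exact linear queries to $Z$ and outputs an index $\hat J$ satisfies*
$$\Pr\big(|Z_{\hat J}|>d^{1/q}\big)\le C\log^7(2d)\,d^{-1/N_k}.$$

The proof integrates a density bound over a box of possible answers. The bound contains a factor $1/(1+\|y\|_\infty)$, which cancels the longest side of the box. This cancellation produces the same one-query delay that appears in the algorithm.

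## 5 Related work

**Multi-point feedback.** Agarwal, Dekel and Xiao [ADX10] introduced this model in online convex optimization. The bounds of [DJWW15, Sha17, ACPT22] use estimators that are linear in the observed differences. In our setting they give $d^{1-1/p}\sqrt T$ with two values, and [DJWW15] gains a further $\sqrt k$ by averaging. These are the best earlier bounds we know of for constant $k$. The lower bounds of [DJWW15] concern Euclidean gradient bounds or the $\ell_1$ ball, so they do not conflict with Theorem 2. Our proof of the term $\sqrt{dT/k}$ is their Gaussian testing argument. Concentrating the noise on a few coordinates, as we do for Theorem 1, follows an idea of Shamir [Sha15].

**Sparse recovery.** Indyk, Price and Woodruff [IPW11] locate a dominant coordinate with $O(\log\log d)$ adaptive measurements. Price and Woodruff [PW13] show that this order is necessary for constant success probability. Our regret exponents require the success probability at each fixed $k$, where it is polynomially small. Sparse recovery has also been applied to zeroth-order optimization, under assumptions of sparse or compressible gradients [WDBS18, CMYZ22, QT24].

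**Sampling and compression.** Mayekar and Tyagi [MT20] show that $O(\log d)$ bits per gradient suffice for $\ell_\infty$ optimization, using an encoder that sees the whole gradient. As they observe, the relevant quantity is the Euclidean second moment of an unbiased estimate. Subsampling by magnitude [IW05] and $\ell_1$ sampling from linear sketches [MW10, JW18] are standard in streaming. Together these ideas already suggest that polylogarithmically many queries suffice on the cube. Our contribution is the tradeoff down to constant $k$, with the bias removal and lower bounds that it requires.

## 6 Conclusion

For gradients bounded in the dual norm and $T\ge d^2$, Gaussian queries are nearly optimal in the $\ell_2$ prediction game. For $p>2$ and constant $k\ge2$, they lose a polynomial factor, and (1) gives the best possible exponent.

These are worst-case statements for exact oracles, and the logarithmic factors are large. On the cube, linear estimation already attains $O(\sqrt{dT})$ when all gradients are flat, meaning that $\|g_t\|_2=O(d^{-1/2})$. We make no claim of an empirical gain against image classifiers.

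## A Proofs

### A.1 The estimator (Theorem 4)

Assume first that $k\le n$. Let $H_b(x)=\mathbb E[x+\gamma b\xi]_b$, which is an odd function. We use three properties of $\psi_b$:
$$|\psi_b|\le3b,\qquad |\psi_b(z)|\le b2^{-n}\ \text{ for }|z|\le b/2,\qquad \mathbb E\psi_b(x+\sigma_1\xi)=H_{2b}(x)-H_b(x).\tag{3}$$
The first and third are immediate. For the second, each expectation in the definition of $\psi_b(z)$ differs from $z$ by at most $\mathbb E(2\gamma b|\xi|-b/2)_+\le b2^{-n-1}$.

**Step 1: following one coordinate.** Fix $b$, a sampling rate $\lambda\rho$ with $0<\lambda\le1$, and a coordinate $i$. Condition on $i\in S_1$, on $\chi_i$, and on the labels of $i$. Put $x=\chi_ig_i$.

For $j\ne i$, let $I_{js}=1$ in the parallel model. In the sequential model, let $I_{js}$ indicate that $c_r(j)=c_r(i)$ for all $r<s$. Define $v_j\in\mathbb R^k$ by
$$v_{js}=\chi_jg_jc_s(j)I_{js}/\sigma_s .$$
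The vectors $v_j$ are independent, symmetric, and independent of $S_1$. By (2), $\rho\Pr(I_{js}=1)\le\kappa b^qD^{-\alpha_s}$ in both models. Since $\|v\|_2\le\|v\|_q$,
$$\rho\sum_{j\ne i}\mathbb E\|v_j\|_2^q\le k\kappa(2/\gamma)^q\le\tfrac14.\tag{4}$$

As long as the decoder has selected the labels of $i$, its next noisy answer is
$$z_s^\circ=xc_s(i)+\sigma_s\Big(\xi_s+\sum_{j\in S_1\setminus\{i\}}v_{js}\Big).$$
Hence $\psi_b(z_1)\mathbf 1\{i\in S_k\}=F(z^\circ)$. Here $F(z)$ is $\psi_b(z_1)$ times the indicator that the decoder, run on $z$, returns all the labels of $i$. Set
$$G(v)=\mathbb E_\xi F\big((xc_s(i)+\sigma_s(\xi_s+v_s))_{s\le k}\big),\qquad P(\lambda)=\mathbb E\,G\Big(\sum_{j\in S_1\setminus\{i\}}v_j\Big).$$
The function $P$ is a polynomial in $\lambda$. Averaging over the conditioning gives
$$\mathbb E\hat g_i=\sum_{b\in\mathcal B}\mathbb E\Big[\chi_i\sum_{m=1}^nw_mP(\lambda_m)\Big].\tag{5}$$

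**Step 2: the coefficients of $P$.** The function $G$ is the standard Gaussian smoothing of a function bounded by $3b$. Therefore
$$\|\partial_{h_1}\cdots\partial_{h_r}G\|_\infty\le3b\sqrt{r!}\prod_l\|h_l\|_2 .$$
Indeed, differentiating the Gaussian density multiplies it by a Hermite polynomial. The second moment of this polynomial is the permanent of $(\langle h_l,h_{l'}\rangle)_{l,l'}$, which is at most $r!\prod_l\|h_l\|_2^2$.

Let $\Delta_hG(v)=\frac12G(v+h)+\frac12G(v-h)-G(v)$. These operators commute with each other and with derivatives. For any smooth $W$, we have $\|\Delta_hW\|_\infty\le\frac12\|\partial_h^2W\|_\infty$ and $\|\Delta_hW\|_\infty\le2\|W\|_\infty$. Use the first bound for directions of length at most one, and the second for the others. Since $\sqrt{(2r')!}\le2^{r'}r'!$ for every $r'$, we get
$$\|\Delta_{h_1}\cdots\Delta_{h_r}G\|_\infty\le3b\,r!\prod_{l=1}^r\big(2\|h_l\|_2^q\big).\tag{6}$$

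By independence and symmetry of the $v_j$,
$$P(\lambda)=\Big(\prod_{j\ne i}\big(\mathrm{Id}+\lambda\rho\,\mathbb E\Delta_{v_j}\big)G\Big)(0).$$
Expand the product and apply (6) and (4). The coefficient of $\lambda^r$ has absolute value at most
$$3b\Big(2\rho\sum_{j\ne i}\mathbb E\|v_j\|_2^q\Big)^r\le3b\,2^{-r}.$$

A finite difference of order $2n$ annihilates polynomials of smaller degree. So $\sum_{m=-n}^n(-1)^m\binom{2n}{n+m}m^{2r}=0$ for $0\le r<n$. It follows that $\sum_mw_m=1$ and that $\sum_mw_m\lambda_m^r=0$ for $1\le r<n$. As $|w_m|\le2$,
$$\Big|\sum_mw_mP(\lambda_m)-P(0)\Big|\le12nb\,2^{-n}.\tag{7}$$

**Step 3: decoding without interference.** The value $P(0)=G(0)$ corresponds to the answers $z_s=xc_s(i)+\sigma_s\xi_s$. Except with probability $2ke^{-2n}$, we have
$$|\sigma_s\xi_s|\le\delta_s:=bD^{-\alpha_s/q}/100\qquad\text{for all }s.$$

Suppose that this holds and that $|z_1|>b/2$. Then $|x|\ge0.49b$. We show by induction that the labels are decoded correctly and that $|a_s-x|\le\delta_s$. This is true for $s=1$. For $s\ge2$, we have $|a_{s-1}|\ge0.48b$, and so
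$$\Big|\frac{z_s}{a_{s-1}}-c_s(i)\Big|\le\frac{2\delta_{s-1}+\delta_s}{0.48b}\le\frac{D^{-\alpha_{s-1}/q}}{16}<\frac1{2M_s}.$$
Thus $\hat c_s=c_s(i)\ge1$, which gives $|a_s-x|\le\delta_s$.

Together with (3), this shows that
$$|P(0)-H_{2b}(x)+H_b(x)|\le Cnb\,2^{-n}.$$
Substitute this and (7) into (5). Since each $H_b$ is odd, the sign $\chi_i$ cancels, and the main terms telescope to $H_2(g_i)-H_{2^{1-n}}(g_i)$. This equals $g_i+O(2^{-n})$ because $|g_i|\le1$. Hence
$$\|\mathbb E\hat g-g\|_1\le Cdn2^{-n}\le\eta .$$

**Step 4: the second moment.** Condition on $b$ and $m$, and write $\lambda=\lambda_m\ge n^{-2}$. Then
$$\mathbb E\|\hat g\|_2^2\le4n^4(\lambda\rho)^{-2}\,\mathbb E\big[\psi_b(z_1)^2|S_k|\big].\tag{8}$$

If $db^q\le1$, then $D=1$ and the last expectation is at most $9b^2d\lambda\rho$. So (8) is at most $Cn^8db^{2-q}\le Cn^8d^{2/p}$.

Now let $db^q>1$. Averaging first over the signs gives $\mathbb E|\langle u_1,g\rangle|^q\le\mathbb E\sum_{j\in S_1}|g_j|^q\le\lambda\rho$. Markov's inequality and the Gaussian tail bound yield
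$$\Pr(|z_1|>b/2)\le16\lambda\rho b^{-q}+2^{-n}.$$
A coordinate is sampled and receives a prescribed list of labels with probability $\lambda\rho/(M_2\cdots M_k)\le\kappa/d$. If $|S_k|>n$, then some coordinate shares all its labels with $n$ other sampled coordinates. Hence $\Pr(|S_k|>n)\le d\kappa^n\le d2^{-n}$.

Our choice of $n$ ensures that $d^22^{-n}\le\kappa/(n^2d)\le\lambda\rho b^{-q}$. Using (3), we obtain
$$\mathbb E\big[\psi_b(z_1)^2|S_k|\big]\le Cn\lambda\rho\,b^{2-q}.$$
So (8) is at most $Cn^9b^{2-2q}(db^q)^{1/N_k}$. This is a power function of $b$, so its maximum over $[d^{-1/q},1]$ is at an endpoint. In all cases,
$$\mathbb E\|\hat g\|_2^2\le Cn^9\big(d^{1/N_k}+d^{2/p}\big).$$
This proves the theorem for $k\le n$.

For $k>n$, average $\lfloor k/n\rfloor$ independent copies of the $n$-query estimator. The bias is unchanged, and $d^{1/N_n}=O(1)$ by (2). The second moment is at most $(1+\eta)^2+Cn^{10}d^{2/p}/k$. ∎

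### A.2 Locating a large coordinate (Theorem 5)

We use a standard fact: for $q<2$, the symmetric $q$-stable density is continuous and lies between $c(1+|\zeta|)^{-1-q}$ and $C(1+|\zeta|)^{-1-q}$ [BG60].

Call $u_1,\dots,u_s$ *reduced* if each $u_r$ has $\ell_q$ norm one and has $\ell_q$ distance one from the span of its predecessors.

**Lemma 1.** *Let $U$ be an $s\times d$ matrix with reduced rows, where $s\ge1$. Let $\|u\|_q\le1$, $B>0$ and $K\ge1$. Then the measure $\Pr(UZ\in dy,\ |\langle u,Z\rangle|>B)$ has density at most*
$$C(4s)^s\Big(\frac{(K/B)^q}{1+\|y\|_\infty}+e^{-K}\Big).$$

*Proof.* Write $Z=Z'+Z''$, with independent summands whose coordinates are independent and have characteristic function $e^{-|\tau|^q/2}$. Let $U_j$ be the $j$th column of $U$. Let $f$ be the density of any one of $UZ$, $UZ''$ and $UZ-U_jZ'_j$, and let $\phi$ be its characteristic function.

Put $\|\tau\|=\|U^\top\tau\|_q$. The function $\phi$ is log-concave and satisfies
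$$\phi(\tau)\le e^{-\|\tau\|^q/2}\le2e^{-\|\tau\|/2}.$$

The unit ball of $\|\cdot\|$ has volume at most $2^s$. Indeed, it lies in the slab $|\tau_s|\le1$, and its largest section parallel to the slab is the central one by Brunn's theorem, so induction applies. Hence $\int e^{-\|\tau\|/2}d\tau\le4^ss!$. Also $\|e_r\|=1$, so on each line parallel to $e_r$, the supremum of $e^{-\|\tau\|/2}$ is at most its integral. With $V=2(4s)^s$, we get
$$\int\phi\le V,\qquad \int\sup_{\tau_r}\phi(\tau)\,d\tau_{-r}\le V\quad\text{for each }r.$$

These bounds imply
$$f(y)\le\frac{2V}{1+\|y\|_\infty},\qquad \int_{\mathbb R}f(y-\zeta h)\,d\zeta\le\frac V{\|h\|_\infty}\quad(h\ne0).\tag{9}$$
For the first, Fourier inversion gives $f\le V$. On each line parallel to $e_r$, the total variation of $\phi$ is twice its supremum, so integration by parts gives $|y_r|f(y)\le V$.

For the second, choose $r$ with $|h_r|=\|h\|_\infty$, and let $Y$ have density $f$. The line integral multiplied by $|h_r|$ is a value of the density of $(Y_l-h_lY_r/h_r)_{l\ne r}$. The characteristic function of this vector is bounded by $\sup_{\tau_r}\phi$, so inversion bounds its density by $V$. When $s=1$, the product simply equals one.

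Put $\beta=B/(2K)$. If $\beta$ is below a fixed constant, the lemma follows from the first bound in (9). So assume that $\beta$ is large. At the cost of a factor two, we may replace the event $|\langle u,Z\rangle|>B$ by $|\langle u,Z'\rangle|>B/2$. We distinguish two cases.

*No term is large.* Let $X_j=u_jZ'_j\mathbf 1\{|u_jZ'_j|\le\beta\}$, where $u_j$ now denotes a coordinate of $u$. These variables are independent and symmetric, and $\sum_j\mathbb EX_j^2\le C\beta^{2-q}\le\beta^2$. Therefore $\mathbb E\exp(\sum_jX_j/\beta)\le e$, and
$$\Pr\Big(\Big|\sum_jX_j\Big|>B/2\Big)\le6e^{-K}.$$
The vector $UZ''$ is independent of $Z'$ and has density at most $V$. So this case contributes density at most $6Ve^{-K}$.

*Term $j$ is large.* Let $\zeta_j=\beta/|u_j|$. Let $\pi$ be the density of $Z'_j$, and let $f$ be that of $UZ-U_jZ'_j$. This case contributes at most
$$\int_{|\zeta|>\zeta_j}f(y-\zeta U_j)\,\pi(\zeta)\,d\zeta .$$
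Put $R=1+\|y\|_\infty$. Where $\|\zeta U_j\|_\infty\le R/2$, the first bound in (9) gives $f(y-\zeta U_j)\le4V/R$. Elsewhere, $\pi(\zeta)\le C\zeta_j^{-q}\|U_j\|_\infty/R$, and we use the second bound in (9). Each part of the integral is thus at most $CV\zeta_j^{-q}/R$.

Summing over $j$ completes the proof, since $\sum_j\zeta_j^{-q}\le\beta^{-q}$. ∎

**Proof of Theorem 5.** Put $\Lambda=\log(2d)$ and $D=d^{1/N_k}$. If $k>\Lambda$, then $D\le e^2$ by (2), and there is nothing to prove. So let $k\le\Lambda$.

Fix the algorithm's randomness. We may assume that its queries are linearly independent. We may also assume that they are reduced: subtract from each query a nearest point in the span of the earlier ones, and normalize. This changes neither the information obtained nor the query model. Let $Y_1,\dots,Y_k$ be the answers.

We first check that Lemma 1 applies to adaptive queries. Let $\mu_{U,y}$ be Lebesgue measure on $\{z:Uz=y\}$, divided by $\sqrt{\det UU^\top}$. One version of the density in Lemma 1 is the $\mu_{U,y}$-integral of the density of $Z$ over the open set $|\langle u,z\rangle|>B$. By Fatou's lemma, this version is lower semicontinuous in $y$. The bound in Lemma 1 is continuous, so it holds for this version at *every* $y$.

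Now let $U(y)$ be the matrix of the queries made along the answer sequence $y$. Applying Fubini's theorem one query at a time gives $dz=\mu_{U(y),y}(dz)\,dy$. The bound therefore also holds for the adaptive answers $(Y_1,\dots,Y_s)$, with $u$ any function of those answers.

Set $B_r=D^{\alpha_r/q}/(8\Lambda)\le d$ and $K=3\Lambda$. By (2),
$$\prod_{r<s}(4\Lambda\cdot2B_r)=D^{N_s-1},\qquad\text{and also}\qquad \int_{-B_s}^{B_s}\frac{dy_s}{1+|y_s|}\le2\Lambda .$$
Integrate the density bound over $\prod_{r\le s}[-B_r,B_r]$. For $1\le s\le k$, this gives
$$\Pr\big(|Y_r|\le B_r\text{ for all }r\le s,\ |\langle u,Z\rangle|>B\big)\le C\Lambda^4\frac{D^{N_s-1}}{B^q}+\frac Cd.\tag{10}$$
The last term comes from $e^{-K}D^{N_s-1+\alpha_s/q}\le d^{-3}d^2$.

Take $s=k$, $u=e_{\hat J}$ and $B^q=d=D^{N_k}$. Then (10) is at most $C\Lambda^4/D$. It remains to bound the probability that some answer exceeds its threshold.

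For parallel queries, each $Y_r$ is standard $q$-stable and $\alpha_r=1$. Thus $\Pr(|Y_r|>B_r)\le C\Lambda^2/D$.

For sequential queries, the same bound holds for $r=1$. To bound the probability that answer $s+1$ is the first to exceed its threshold, apply (10) with $u$ equal to query $s+1$ and $B=B_{s+1}$. Since $\alpha_{s+1}=N_s$, this probability is at most $C\Lambda^6/D$.

Summing over at most $\Lambda$ answers proves the theorem. ∎

### A.3 The lower bounds in Theorems 1 and 2

We use Assouad's method. For $\theta\in\{\pm1\}^d$, let $\theta^j$ be $\theta$ with coordinate $j$ flipped, and let $x_\theta=d^{-1/p}\theta$.

**Lemma 2.** *Suppose that under $\theta$ the gradients are i.i.d. with mean $a\,d^{-1/q}\theta$, where $a>0$. Let $Q_\theta$ be the law of the player's randomness and observations. If $\sum_j\mathrm{KL}(Q_\theta\|Q_{\theta^j})\le d/2$ for every $\theta$, then for uniformly random $\theta$,*
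$$\mathbb E\sum_t\langle g_t,x_\theta-x_t\rangle\ge aT/8 .$$

*Proof.* By Pinsker's and Jensen's inequalities, the average total variation distance between $Q_\theta$ and $Q_{\theta^j}$ is at most $1/2$. Let $h$ be the fraction of coordinates where $\operatorname{sgn}x_t$ differs from $\theta$, with $\operatorname{sgn}0=1$. Then $\mathbb Eh\ge1/4$. Hölder's inequality gives
$$d^{-1/q}\langle\theta,x_t\rangle\le(1-h)^{1/q}\le1-h/2 .$$
Given $\theta$, the gradient $g_t$ is independent of $x_t$. Each round therefore contributes at least $a\,\mathbb Eh/2\ge a/8$. ∎

**The second term of (1).** Let $q<2$, and let $Z$, $\Lambda$ and $D$ be as in Section A.2. With probability at least $c$, we have $d^{1/q}<\|Z\|_\infty\le2d^{1/q}$. Moreover,
$$\mathbb E\sum_j|Z_j|^q\mathbf 1\{|Z_j|\le2d^{1/q}\}\le Cd\Lambda .$$
By Markov's inequality, for a large constant $C_0$ the event
$$\mathcal G=\{\|Z\|_\infty>d^{1/q},\ \|Z\|_q^q\le C_0d\Lambda\}$$
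has probability at least $c/2$.

Let $P_0$ be the law of $Z$ given $\mathcal G$, and let $J$ be the index of the coordinate of largest absolute value. For $0<\varepsilon\le1/2$, define
$$dP_\theta=(1+\varepsilon\theta_J\operatorname{sgn}Z_J)\,dP_0,\qquad g=Z/(C_0d\Lambda)^{1/q}\in B_q .$$
The law $P_0$ is invariant under permutations and sign changes. Hence $\mathbb E_\theta Z=\varepsilon\theta\,\mathbb E_0\|Z\|_\infty/d$. The mean of $g$ thus has the form required by Lemma 2, with $a\ge c\varepsilon d^{-1/p}/\Lambda$.

Condition on the player's randomness and on the earlier rounds, and let $Y$ be the answers in the current round. The law of $Y$ under $P_\theta$ has density
$$1+\varepsilon\sum_j\theta_jh_j(Y)\ge\tfrac12,\qquad h_j(Y)=\mathbb E_0[\mathbf 1\{J=j\}\operatorname{sgn}Z_J\mid Y],$$
with respect to its law under $P_0$. Since $\mathrm{KL}\le\chi^2$, this round contributes at most $8\varepsilon^2\mathbb E_0h_j^2$ to the $j$th divergence.

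We have $|h_j|\le P_0(J=j\mid Y)$. Let $\hat J$ maximize this posterior probability. By Theorem 5,
$$\sum_j\mathbb E_0h_j^2\le P_0(\hat J=J)\le\frac{\Pr(|Z_{\hat J}|>d^{1/q})}{\Pr(\mathcal G)}\le\omega:=\frac{C\Lambda^7}{D}.$$
By the chain rule, the divergences sum to at most $8\varepsilon^2\omega T$.

Take $\varepsilon=\frac14\sqrt{d/(\omega T)}$. This is at most $1/4$, because $\omega\ge1/d$ and $T\ge d^2$. Lemma 2 gives regret $\tilde\Omega(d^{1/2-1/p}\sqrt{DT})$, as required.

When $q=2$, the second term of (1) is at most $C\sqrt\Lambda$ times the first. This is clear for $k\le\Lambda$, and it follows from $D\le e^2$ otherwise.

**Truncating Gaussian gradients.** The remaining two constructions use a standard Gaussian vector $W$ and satisfy $\|g\|_q\le(1+\|W\|_\infty)/A$, where $A=C\sqrt{\log(dT)}$. In both, $a=\varepsilon/A$ with $1/(2\sqrt T)\le\varepsilon\le1$. Extend the player's strategy arbitrarily to all real answers.

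For large $C$, the sum in Lemma 2 has $L^2$ norm at most $2T$. Some gradient leaves $B_q$ with probability at most $2dTe^{-(A-1)^2/2}$. By Cauchy–Schwarz, for large $C$ this event contributes at most $aT/16$ to the expectation. Whenever Lemma 2 applies, some admissible sequence therefore forces regret at least $aT/16$.

**The first term of (1).** Let $g=(W+\varepsilon\theta)/(Ad^{1/q})$. By Gram–Schmidt, we may take the queries in each round to be orthonormal. Given the earlier answers, the rescaled answer to a query $u$ is normal with mean $\varepsilon\langle u,\theta\rangle$ and variance one. It contributes $2\varepsilon^2u_j^2$ to the $j$th divergence, so the divergences sum to $2\varepsilon^2kT$. Taking $\varepsilon=\frac12\sqrt{d/(kT)}$ gives regret $\tilde\Omega(\sqrt{dT/k})$. This completes the lower bound in Theorem 2. ∎

**Proof of Theorem 1.** Put $m=2k+1$ and
$$g=A^{-1}\Big(\varepsilon d^{-1/q}\theta+m^{-1/q}\sum_{j\le m}W_je_j\Big).$$
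Let $U_j\in\mathbb R^k$ be the columns of a round's query matrix, and let $\Sigma=\sum_{j\le m}U_jU_j^\top$. Given this matrix, the answers are Gaussian. The round contributes
$$2\varepsilon^2(m/d)^{2/q}\,\mathbb E\,U_j^\top\Sigma^{-1}U_j$$
to the $j$th divergence.

For $j\le m$, the quadratic form is at most one. For $j>m$, its expectation equals one, by the inverse Wishart formula $\mathbb E\Sigma^{-1}=I/(m-k-1)$. So Lemma 2 applies with $\varepsilon=(d/m)^{1/q}/(2\sqrt T)$. It gives regret $\tilde\Omega((d/k)^{1/q}\sqrt T)$. ∎

### A.4 The upper bound in Theorem 2

Run Euclidean projected gradient ascent [Zin03] on $B_p$, starting at zero, with step size $h$. Use the estimates of Theorem 4 with $\eta=1/T$, and let $V$ be the bound on their second moment. For every $x\in B_p$, telescoping $\|x_t-x\|_2^2$ gives
$$\sum_t\langle\hat g_t,x-x_t\rangle\le\frac{\|x\|_2^2}{2h}+\frac h2\sum_t\|\hat g_t\|_2^2 .$$
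We have $\|x\|_2\le d^{1/2-1/p}$ and $\|x-x_t\|_\infty\le2$. Taking expectations and optimizing $h$ yields
$$\mathbb E\sum_t\langle g_t,x-x_t\rangle\le d^{1/2-1/p}\sqrt{TV}+2,\tag{11}$$
which is the rate (1). ∎

The proof uses Theorem 4 only conditionally on $g_t$ and the past. So, for fixed $x$, (11) also holds when $g_t$ depends on $x_t$.

### A.5 Convex losses (Theorem 3)

**Upper bound.** Run the method of Section A.4 on $(1-1/T)B_p$. In round $t$, take as the first point $\tilde x_t=x_t+\nu_t$, where $\nu_t$ is uniform on $(2T)^{-1}B_p$. Almost surely, $g_t=-\nabla f_t(\tilde x_t)$ exists and lies in $B_q$. By convexity,
$$f_t(\tilde x_t)-f_t(x)\le\langle g_t,x-x_t\rangle+1/T .$$
Shrinking the comparator into $(1-1/T)B_p$ costs at most one in total. With exact inner products, the regret is therefore at most the right side of (11) plus two.

We now simulate each inner product with one further function value. For a query $u$, let
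$$Q(x)=\big(f_t(x+\delta u)-f_t(x)\big)/\delta ,$$
and answer with $-Q(\tilde x_t)$. The estimator draws its queries from a fixed finite set. For small $\delta$, all points $\tilde x_t\pm\delta u$ thus lie in $B_p$. We have $|Q|\le\|u\|_p$, and convexity gives
$$0\le Q(\tilde x_t)+\langle u,g_t\rangle\le Q(\tilde x_t)-Q(\tilde x_t-\delta u).$$
For fixed $u$, the expectation of the right side is at most $2\|u\|_p$ times the total variation distance between the laws of $\nu_t$ and $\nu_t-\delta u$. This tends to zero with $\delta$, uniformly in $f_t$ and $x_t$. The same is true of the expected maximum error over the finite set of possible queries.

Algorithm 1 uses an answer only after adding Gaussian noise, and the variances of this noise are bounded below in terms of $d$, $k$, $p$ and $T$. For sufficiently small $\delta$, we can therefore couple the simulated and exact runs so that all their noisy answers agree with probability at least $1-1/T$. The regret lies in $[-2T,2T]$, so the simulation adds only $O(1)$ to its expectation.

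**Lower bound.** Take $f_t(x)=b_t-\langle g_t,x\rangle$, with independent offsets $b_t$ uniform on $[-M,M]$. Suppose that a player evaluates $f_t$ at $x_{t,0},\dots,x_{t,k}$. We simulate it in Definition 1 as follows:

- Predict $x_{t,0}$.
- Report a fresh uniform variable $v_t\in[-M,M]$ as the first value.
- Report $v_t-\langle g_t,x_{t,s}-x_{t,0}\rangle$ as value $s$, for $1\le s\le k$.

This uses $k$ inner products and preserves the query model. Since $|\langle g_t,x_{t,0}\rangle|\le1$, the true and simulated interactions are within total variation distance $T/M$. The offsets cancel in the regret. Letting $M\to\infty$ transfers the lower bound of Theorem 2. ∎
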